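\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bl}{\bm{l}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}
\title{A Short Proof of the Fundamental Limits of Blind Trajectory
Recovery in Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Building a radio map without location labels requires recovering the user
trajectory from the measured signals. For uniform rectilinear motion, Xing
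and Chen found a dichotomy for the Cram\'er--Rao lower bound (CRLB). With
finitely many base stations (BSs), it stays away from zero. In a Poisson
network observed for $T$ slots, it decays as $1/T$ for the initial position
and as $1/T^{3}$ for the velocity. Their proof expands the Fisher
information matrix (FIM) in powers of time and studies the resulting series
and eigenvectors in four lemmas. This paper obtains the same theorems, with
the same constants, directly from the unexpanded FIM. For finitely many BSs,
they follow from the trace and determinant of a $2\times2$ matrix. For a
Poisson network, one integral shows that the mean information per slot is a
multiple of the identity, so the two limits are identities valid for every
$T$. A short further argument proves these limits for almost every
individual deployment.
\end{abstract}

\begin{IEEEkeywords}
Radio map, trajectory recovery, localization, Cram\'er--Rao lower bound,
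Poisson point process
\end{IEEEkeywords}

\section{Introduction}

A radio map stores channel statistics as a function of position. The
position labels are expensive to collect, and blind methods therefore infer
them from the channel measurements. The accuracy of such a map is limited by
the information that the measurements carry about the trajectory.

The work \cite{XC} by Xing and Chen quantified this limit for a user who
moves at constant velocity and measures received signal strength (RSS). Its
main theoretical result is a dichotomy, stated in four parts
\cite[Theorems 1--4]{XC}. If there are finitely many base stations (BSs),
the Cram\'er--Rao lower bounds (CRLBs) for the initial position and the
velocity stay away from zero. If the BSs form a Poisson point process (PPP),
both tend to zero at explicit rates. A later work of the same authors
\cite{XC2} gives counterparts for angle measurements.

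The only proof of the four theorems known to us is the original one. It
splits each term of the Fisher information matrix (FIM) into three pieces
according to the power of the time index. It then classifies the growth of a
family of series, selects a dominant piece, and deduces the limiting
eigenvectors and eigenvalues of three different matrices
\cite[Lemmas 5--8]{XC}.

Simpler tools are available from static localization. The RSS information
matrix and its closed-form CRLB appear in \cite{Patwari}, and the work
\cite{ShenWin} systematically treats position information as a sum of
rank-one matrices. The work \cite{Eka} used the strong law of large numbers
to show that many uniformly oriented anchors contribute asymptotically a
multiple of the identity. The study \cite{Bergel} bounded the average CRLB
of a Poisson network through the trace of the FIM. Closest to our Poisson
calculation is \cite{Huang}, which places $n$ independent anchors uniformly
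in an annulus around a static node. Its leading term gives the constant of
Theorem~\ref{thm:3} below if $n$ is formally replaced by the mean number of
measurements. We claim none of these tools as new.

These results concern a node at rest, which leaves two questions:
{\em (i) Do the same elementary tools yield the whole dichotomy for a moving
user}, and {\em (ii) Do the Poisson limits hold in a single deployment,
where successive slots share the same BSs}?

Both answers are affirmative. The idea is to leave the displacement between
the user and each BS unexpanded. With finitely many BSs, its component
across the direction of motion is constant in time. In a Poisson network,
the displacements have the same rotation-invariant law in every slot. This
leads to the following contributions:
\begin{itemize}
\item We prove the two limited-region theorems by bounding one trace and
estimating the three entries of one matrix. No eigenvectors are needed, and
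the equality case of the velocity theorem holds at each finite horizon.
\item We prove the two unlimited-region theorems together from one integral.
The integral also shows that the piece taken as dominant in
\cite[Lemmas 7 and 8]{XC} cancels against the others, so the new proof
repairs that step.
\item We show that the Poisson limits hold almost surely as well, whereas
the calculation in \cite{XC} concerns the FIM averaged over deployments.
\end{itemize}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:limits} states
and discusses the theorems, and Section~\ref{sec:conclusion} concludes. The
proofs are in the appendices and use no result of \cite{XC}.

\section{System Model}
\label{sec:model}

We work in the setting of \cite[Section III]{XC}, with single-antenna BSs at
known positions $\bo_q\in\mathbb{R}^2$.

\subsection{Propagation and Measurement Models}

In slot $t=1,\dots,T$, the user is at $\bx_t\in\mathbb{R}^2$ and is linked
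to a finite set $\mathcal{Q}_t$ of BSs. Write $\bz_{t,q}=\bx_t-\bo_q$ and
$d_{t,q}=\|\bz_{t,q}\|$. Each $q\in\mathcal{Q}_t$ has $d_{t,q}>0$ and
supplies the measurement
\begin{equation}
y_{t,q}=\beta_q+\alpha_q\ln d_{t,q}+\xi_{t,q},
\label{eq:model}
\end{equation}
where the $\xi_{t,q}\sim\mathcal{N}(0,\sigma_q^2)$ are
independent.\footnote{The natural logarithm matches the FIM and the constants
of \cite{XC}. For a base-10 model, replace $\alpha_q$ by $\alpha_q/\ln10$.}
As in \cite{XC}, the propagation parameters and the sets $\mathcal{Q}_t$ are
held fixed when the FIM is formed.

The extreme values of $\alpha_q^2$ and $\sigma_q^2$ over the network are
nonrandom, and we put
\[
C_0=\alpha_{\max}^2/\sigma_{\min}^2,\qquad
\tilde C_0=\alpha_{\min}^2/\sigma_{\max}^2,
\]
with $0<C_0<\infty$. The BSs are called \emph{identical} if $\alpha_q^2$ and
$\sigma_q^2$ do not depend on $q$, in which case $C_0=\tilde C_0$.

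\subsection{Mobility Model}

The user follows the unbounded straight trajectory $\bx_t=\bx+t\bv$, where
$\bv\neq\mathbf{0}$. With $\bl_q=\bx-\bo_q$, the displacement is
$\bz_{t,q}=\bl_q+t\bv$.

\section{Fundamental Limits}
\label{sec:limits}

\subsection{The Fisher Information Matrix}

The mean of \eqref{eq:model} has gradient $\alpha_q\bz_{t,q}/d_{t,q}^2$ in
$\bx$, and $t$ times this gradient in $\bv$. Setting
$\bK(\bz)=\bz\bz\tp/\|\bz\|^4$, the FIMs of $\bx$ and $\bv$ are therefore
\begin{align*}
\bF_{T,x}&=\sum_{t=1}^T\sum_{q\in\mathcal{Q}_t}
 \frac{\alpha_q^2}{\sigma_q^2}\bK(\bz_{t,q}),\\
\bF_{T,v}&=\sum_{t=1}^Tt^2\sum_{q\in\mathcal{Q}_t}
 \frac{\alpha_q^2}{\sigma_q^2}\bK(\bz_{t,q}).
\end{align*}
Let $\bG_t=\sum_{q\in\mathcal{Q}_t}\bK(\bz_{t,q})$, and define the
unweighted sums
\[
\bA_{T,x}=\sum_{t=1}^T\bG_t,\qquad \bA_{T,v}=\sum_{t=1}^Tt^2\bG_t .
\]
Since $\bK(\bz)\succeq0$, a termwise comparison gives
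\begin{equation}
\tilde C_0\bA_{T,i}\preceq\bF_{T,i}\preceq C_0\bA_{T,i},
\qquad i\in\{x,v\}.
\label{eq:order}
\end{equation}

For a positive semidefinite $2\times2$ matrix $\bA$, write
$\tau(\bA)=\tr\{\bA^{-1}\}$, with $\tau(\bA)=\infty$ if $\bA$ is singular.
The CRLBs studied in \cite{XC} are $B(\bx)=\tau(\bF_{T,x})$ and
$B(\bv)=\tau(\bF_{T,v})$. We use two standard facts. First, for $\bA\succ0$,
the $2\times2$ inversion formula and $\det\bA\le(\tr\bA)^2/4$ give
\begin{equation}
\tau(\bA)=\frac{\tr\bA}{\det\bA}\ge\frac{4}{\tr\bA}.
\label{eq:tau}
\end{equation}
Second, $0\prec\bA\preceq\bA'$ implies $\bA^{-1}\succeq(\bA')^{-1}$
\cite[Section 7.7]{HJ}. Hence
\begin{equation}
0\preceq\bA\preceq\bA'\ \Longrightarrow\ \tau(\bA)\ge\tau(\bA').
\label{eq:mono}
\end{equation}
The last inequality is strict if $\bA'\succ0$ and $\bA\ne\bA'$, because a
nonzero positive semidefinite matrix has positive trace.

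Applying \eqref{eq:mono} to \eqref{eq:order}, we obtain
\begin{equation}
\bar\Delta_{T,i}\triangleq\frac{\tau(\bA_{T,i})}{C_0}
\le\tau(\bF_{T,i})\le
\frac{\tau(\bA_{T,i})}{\tilde C_0}\triangleq\tilde\Delta_{T,i},
\label{eq:sandwich}
\end{equation}
with equality throughout for identical BSs. Here and below, $1/0=\infty$.
This proves the comparison between $B$ and $\Delta$, together with its
equality case, in all four theorems. It remains to evaluate
$\tau(\bA_{T,i})$.

\subsection{BSs in a Limited Region}

Let $\mathcal{Q}_t=\{1,\dots,Q\}$ for all $t\ge1$. Each of the $Q$ sequences
$d_{t,q}/t$ is positive and tends to $\|\bv\|>0$. Thus there is a $\rho>0$
with
\begin{equation}
d_{t,q}>\rho t\qquad\text{for all $t\ge1$ and all $q$.}
\label{eq:rho}
\end{equation}

\begin{thm}[{\cite[Theorem 1]{XC}}]
\label{thm:1}
For every $T$, $B(\bx)\ge\bar\Delta_{T,x}$, with equality for identical BSs.
If $\bl_1,\dots,\bl_Q,\bv$ span $\mathbb{R}^2$, then $\bar\Delta_{T,x}$
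decreases strictly with $T$ to a finite positive limit.
\end{thm}
\begin{proof}The argument is in Appendix~\ref{app:1}.\end{proof}

The reason for the error floor is that slot $t$ contributes information of
order $t^{-2}$, which is summable. The proof gives the explicit floor
$24\rho^2/(\pi^2QC_0)$.

For the velocity, let $\mathbf{P}_v^\perp=\bI-\bv\bv\tp/\|\bv\|^2$ and
$s_{\infty,q}^{(2)}=\sum_{t\ge1}t^2/d_{t,q}^4$.

\begin{thm}[{\cite[Theorem 2]{XC}}]
\label{thm:2}
For every $T$, $B(\bv)\ge\bar\Delta_{T,v}$, with equality for identical BSs.
Moreover, $s_{\infty,q}^{(2)}\le\pi^2/(6\rho^4)$ for any $\rho$ as in
\eqref{eq:rho}, and
\[
\lim_{T\to\infty}\bar\Delta_{T,v}=
\Bigg(\frac{\alpha_{\max}^2}{\sigma_{\min}^2}\sum_{q=1}^Q
s_{\infty,q}^{(2)}\|\mathbf{P}_v^\perp\bl_q\|^2\Bigg)^{-1}>0 .
\]
\end{thm}
\begin{proof}The argument is in Appendix~\ref{app:2}.\end{proof}

Here the information about the speed grows linearly, while the information
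about the heading stays bounded and determines the floor.\footnote{The proof
in \cite{XC} takes $1/(C_0\lambda_{\min}(\bA_{T,v}))$ as the lower bound,
which attains equality only in the limit. It differs from our
$\bar\Delta_{T,v}$ by $1/(C_0\lambda_{\max}(\bA_{T,v}))\le1/(C_0a_T)\to0$,
with $a_T$ as in Appendix~\ref{app:2}. Hence it has the same limit.}

\subsection{BSs in an Unlimited Region}

Now let the BSs form a PPP of density $\kappa>0$ in the plane, and assume
$\tilde C_0>0$. The work \cite{XC} gives the user a range $R$ and assumes
that all BSs are farther than $r_0$ from the user, where $0<r_0<R$. Its
proof implements this assumption by integrating the density $\kappa$ over
the annulus between the two radii. Accordingly, we take
\begin{equation}
\mathcal{Q}_t=\{q:\ r_0<d_{t,q}\le R\}.
\label{eq:annulus}
\end{equation}
Whenever the distance assumption holds, \eqref{eq:annulus} is the set of all
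BSs in range. When it fails, using the closer BSs too can only lower the
CRLB, by \eqref{eq:mono}.

The FIM is now random, and it can be understood in two ways. We treat both.
\begin{itemize}
\item \emph{Averaged FIM:} $\bF_{T,i}$ and $\bA_{T,i}$ are replaced by their
expectations over the deployment in the definitions of $B$ and
$\tilde\Delta$. This is the case computed in \cite{XC}. Expectation
preserves \eqref{eq:order}, so \eqref{eq:sandwich} remains valid.
\item \emph{Realized FIM:} no expectation is taken, so $B$ and
$\tilde\Delta$ are random. No finite nonrandom bound can hold with
probability one, since $\mathcal{Q}_1,\dots,\mathcal{Q}_T$ are all empty
with positive probability.
\end{itemize}

\begin{thm}[{cf.\ \cite[Theorem 3]{XC}}]
\label{thm:3}
For every $T$, $B(\bx)\le\tilde\Delta_{T,x}$, with equality for identical
BSs. For the averaged FIM and every $T\ge1$,
\[
T\tilde\Delta_{T,x}=
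\frac{2\sigma_{\max}^2}{\alpha_{\min}^2\kappa\pi\ln(R/r_0)} .
\]
For the realized FIM, the left side tends to the right side almost surely as
$T\to\infty$.
\end{thm}

\begin{thm}[{cf.\ \cite[Theorem 4]{XC}}]
\label{thm:4}
For every $T$, $B(\bv)\le\tilde\Delta_{T,v}$, with equality for identical
BSs. For the averaged FIM and every $T\ge1$,
\[
T(T+1)(2T+1)\tilde\Delta_{T,v}=
\frac{12\sigma_{\max}^2}{\alpha_{\min}^2\kappa\pi\ln(R/r_0)} .
\]
For the realized FIM, the left side tends to the right side almost surely as
$T\to\infty$.
\end{thm}
\begin{proof}Both theorems are proved in Appendix~\ref{app:3}.\end{proof}

The two theorems express the single fact that $\E\{\bG_t\}=\mu\bI$, where
\[
\mu=\kappa\pi\ln(R/r_0).
\]
Their rates differ only because the slot weights are $1$ and $t^2$.

This fact also shows why the FIM is best left unexpanded. The proof in
\cite{XC} splits $\bz_{t,q}\bz_{t,q}\tp$ into $\bl_q\bl_q\tp$,
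$t(\bl_q\bv\tp+\bv\bl_q\tp)$, and $t^2\bv\bv\tp$, and takes the last piece
to be dominant. However, $\bl_q=\bz_{t,q}-t\bv$ is itself of order $t$ for a
BS in range. With $\nu=\kappa\pi(r_0^{-2}-R^{-2})$, the three pieces
contribute
\[
\mu\bI+\nu t^2\bv\bv\tp,\qquad -2\nu t^2\bv\bv\tp,\qquad \nu t^2\bv\bv\tp
\]
to $\E\{\bG_t\}$, so the quadratic terms cancel. The constants in \cite{XC}
are nevertheless correct, because every direction carries the same mean
information.

One might instead enforce the distance assumption by permanently deleting
each BS that ever comes within $r_0$ of the user. The next result, which is
not needed for the four theorems, covers this alternative.

\begin{prop}[Permanent exclusion]
\label{prop:1}
Delete from the PPP every BS with $d_{t,q}\le r_0$ for some $t\ge1$. Then
Theorems~\ref{thm:3} and~\ref{thm:4} hold with the displayed identities
replaced by limits, and with both constants multiplied by a finite factor
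$\chi$. This factor equals $1$ if $\|\bv\|\ge R+r_0$ and exceeds $1$
otherwise.
\end{prop}
\begin{proof}The argument is in Appendix~\ref{app:4}.\end{proof}

Thus the rates are the same in both models. Since $B=\tilde\Delta$ for
identical BSs, the constants of \cite{XC} are exact under
\eqref{eq:annulus}, and they cannot hold under permanent exclusion when
$\|\bv\|<R+r_0$.

\section{Conclusion}
\label{sec:conclusion}

We have given a short proof of the CRLB dichotomy of Xing and Chen. In a
limited region, the position floor comes from a summable trace, and the
velocity floor comes from the inverse of a $2\times2$ matrix. In a Poisson
network, both decay rates and both constants come from the isotropy of the
mean information in one slot. The strong law of large numbers carries these
limits over to almost every deployment.

\appendices

\section{Proof of Theorem \ref{thm:1}}
\label{app:1}

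By \eqref{eq:rho},
$\tr\bA_{T,x}=\sum_{t,q}d_{t,q}^{-2}\le Q\pi^2/(6\rho^2)$. Hence
\eqref{eq:tau} gives $\bar\Delta_{T,x}\ge24\rho^2/(\pi^2QC_0)$ for all $T$.

Under the spanning condition, some $\bl_q$ is not a multiple of $\bv$. Then
$\bl_q+\bv$ and $\bl_q+2\bv$ are linearly independent, so
$\bA_{T+1,x}\succ0$ for all $T\ge1$. As $\bG_{T+1}\neq0$, the strict form of
\eqref{eq:mono} gives $\bar\Delta_{T+1,x}<\bar\Delta_{T,x}$. The sequence is
finite from $T=2$ on and has a positive lower bound, so it has a finite
positive limit.\hfill$\square$

\section{Proof of Theorem \ref{thm:2}}
\label{app:2}

By \eqref{eq:rho},
$s_{\infty,q}^{(2)}\le\rho^{-4}\sum_{t\ge1}t^{-2}=\pi^2/(6\rho^4)$.

Take the first coordinate axis along $\bv$. Then
$\bz_{t,q}=(u_{t,q},h_q)\tp$, where $h_q$ does not depend on $t$ and
$h_q^2=\|\mathbf{P}_v^\perp\bl_q\|^2$. If every $h_q$ is zero, then
$\bA_{T,v}$ is singular and both sides of the claimed limit are infinite.
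Assume that some $h_q$ is nonzero.

Both $u_{t,q}/t$ and $d_{t,q}/t$ tend to $\|\bv\|$. Hence the entries of
$\bA_{T,v}=\left[\begin{smallmatrix}a_T&b_T\\b_T&c_T\end{smallmatrix}\right]$
satisfy
\begin{align*}
a_T&=\sum_{t,q}\frac{t^2u_{t,q}^2}{d_{t,q}^4}\sim\frac{QT}{\|\bv\|^2},\\
b_T&=\sum_{t,q}\frac{t^2u_{t,q}h_q}{d_{t,q}^4}=\mathcal{O}(\ln T),\\
c_T&=\sum_{t,q}\frac{t^2h_q^2}{d_{t,q}^4}\to
c\triangleq\sum_{q=1}^Qs_{\infty,q}^{(2)}h_q^2\in(0,\infty),
\end{align*}
because the summands of $a_T$ tend to $\|\bv\|^{-2}$ and those of $b_T$ are
$\mathcal{O}(1/t)$. Thus $c_T/a_T\to0$ and $b_T^2/a_T\to0$. In particular,
$\bA_{T,v}\succ0$ for large $T$, and \eqref{eq:tau} gives
\[
\tau(\bA_{T,v})=\frac{a_T+c_T}{a_Tc_T-b_T^2}
=\frac{1+c_T/a_T}{c_T-b_T^2/a_T}\to\frac1c .
\]
Dividing by $C_0$ completes the proof.\hfill$\square$

\section{Proof of Theorems \ref{thm:3} and \ref{thm:4}}
\label{app:3}

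\emph{Averaged FIM.} Campbell's formula \cite[Chapter 3]{Kingman} states
that $\E\{\sum_qf(\bo_q)\}=\kappa\int_{\mathbb{R}^2}f$ for every integrable
$f$. In polar coordinates centered at $\bx_t$, with
$\mathbf{e}_\theta=(\cos\theta,\sin\theta)\tp$, it gives
\begin{equation}
\E\{\bG_t\}=\kappa\int_{r_0}^R\frac{dr}{r}
\int_0^{2\pi}\mathbf{e}_\theta\mathbf{e}_\theta\tp\,d\theta=\mu\bI .
\label{eq:iso}
\end{equation}
Summing with the weights $1$ and $t^2$,
\[
\E\{\bA_{T,x}\}=\mu T\bI,\quad
\E\{\bA_{T,v}\}=\tfrac{\mu}{6}T(T+1)(2T+1)\bI .
\]
Since $\tau(a\bI)=2/a$ for $a>0$, both identities follow from the definition
of $\tilde\Delta_{T,i}$.

\emph{Realized FIM.} Fix an integer $m>2R/\|\bv\|$. For each $j=1,\dots,m$,
the matrices $\bG_j,\bG_{j+m},\bG_{j+2m},\dots$ are computed in the same way
from the PPP in disjoint translates of one annulus. They are therefore
independent and identically distributed. Their entries are bounded in
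absolute value by the trace, and so are integrable by \eqref{eq:iso}. By the
strong law of large numbers, the running average of each of these $m$
sequences tends to $\mu\bI$ almost surely. Combining the $m$ sequences
yields $\bA_{T,x}=\mu T\bI+o(T)$. Summation by parts then gives
\[
\bA_{T,v}=T^2\bA_{T,x}-\sum_{t=1}^{T-1}(2t+1)\bA_{t,x}
=\frac{\mu T^3}{3}\bI+o(T^3).
\]
Inversion is continuous at positive definite matrices. Hence, almost surely,
$T\tau(\bA_{T,x})\to2/\mu$ and $T^3\tau(\bA_{T,v})\to6/\mu$. Both limits
follow on dividing by $\tilde C_0$ and using
$T(T+1)(2T+1)\sim2T^3$.\hfill$\square$

\section{Proof of Proposition \ref{prop:1}}
\label{app:4}

Let $\bM=\kappa\int_W\bK(\bz)\,d\bz$, where
\[
W=\{\bz:\ \|\bz\|\le R,\ \|\bz+k\bv\|>r_0\text{ for all }k\in\mathbb{Z}\}.
\]
The set $W$ lies in the annulus. It contains the nonempty open set
$\{\|\bz\|<R,\ \|\mathbf{P}_v^\perp\bz\|>r_0\}$, so $\bM\succ0$.

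A BS with displacement $\bz$ in slot $t$ is retained exactly when
$\|\bz+k\bv\|>r_0$ for all integers $k>-t$. If $\|\bz\|\le R$ and
$t\|\bv\|>R+r_0$, this inequality is automatic for $k\le-t$. Thus, for all
large $t$, the displacements of the linked BSs form a PPP of density
$\kappa$ on $W$, and $\E\{\bG_t\}=\bM$. The finitely many earlier $\bG_t$
are integrable and do not affect the limits. Appendix~\ref{app:3} therefore
applies with $\bM$ in place of $\mu\bI$, which gives $\chi=\mu\tau(\bM)/2$.

If $\|\bv\|\ge R+r_0$, then $W$ is the annulus up to a null set, and
$\chi=1$. Otherwise, the disk of radius $r_0$ centered at $\bv$ removes
positive area from the annulus. Then $\tr\bM<2\mu$, and \eqref{eq:tau} gives
$\chi>1$.\hfill$\square$

\end{document}
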